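# A Short Proof of the Consistent Approximation Theorem in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Royset gives conditions under which approximations of a composite optimization problem converge together with their optimality conditions. We give a short proof of the theorem and its seven refinements. It needs neither Attouch's theorem, nor Wijsman's theorem, nor the theorem on uniform convergence of convex functions. Their place is taken by one inequality for affine minorants and one minimization over a ball. We also make explicit a normalization that the original proof uses in the separable case, and show that the theorem is false without it.

## 1 Introduction

Penalties, smoothing, and sampling all replace an optimization problem by a sequence of easier ones. To trust the outcome, one needs to know that minimizers and stationary points survive the passage to the limit. Royset [8] studies this question for the functions

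$$
\varphi(x)=\iota_X(x)+h\big(F(x)\big)\qquad\text{and}\qquad \varphi^\nu(x)=\iota_{X^\nu}(x)+h^\nu\big(F^\nu(x)\big),\quad \nu\in\mathbb N .
$$

Throughout, the sets $X,X^\nu\subset\mathbb R^n$ are nonempty and closed, and $h,h^\nu:\mathbb R^m\to\overline{\mathbb R}$ are proper, lower semicontinuous (lsc), and convex. The mappings $F=(f_1,\dots,f_m)$ and $F^\nu=(f_1^\nu,\dots,f_m^\nu)$ are locally Lipschitz continuous (lLc) on $\mathbb R^n$. The main result, [8, Thm. 2.4], lists five conditions under which the approximations are weakly consistent, and specifies when they are consistent. The terminology goes back to Polak [5]. References to [8] are to its arXiv version.

The proof in [8] calls on three theorems about epi-convergent convex functions. Attouch's theorem [1], [7, Thm. 12.35] handles subgradients, and the uniform convergence theorem [7, Thm. 7.17] handles function values. Wijsman's theorem [7, Thm. 11.34] starts a long argument with conjugates that bounds subgradients. The proof also tracks Carathéodory representations and builds a diagonal sequence by hand. In a recent extension of the part on optimality conditions, de Oliveira and Royset [3, Thm. 3.1] again go through the theorems of Attouch and Carathéodory.

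In this paper, we assume none of the three convergence theorems. Evaluating an affine minorant along a recovery sequence gives one inequality, and that inequality controls function values, limits of subgradients, and their size. Minimization over a ball supplies the approximating subgradients. Carathéodory representations are avoided because a convex set enlarged by a ball is convex, and the diagonal sequence is avoided because inner limits are closed.

The ingredients are classical, and the contribution is their arrangement. Proposition 2.1 below consists of one direction of Attouch's theorem and versions of [7, Thm. 7.17] and [6, Thm. 24.5]. Passing to the limit in a subgradient inequality and normalizing unbounded slopes are standard devices. The quadratic perturbation is that of Moreau [4]; see [7, Cor. 8.47] and [2, Lem. 3.4] for nonconvex counterparts of that step. In the main proof, the lower epi-limit, the monotone case, and the assembly of approximating points in the graphs follow [8].

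One hypothesis needs comment. In the separable case, the proof in [8] uses epi-convergence of each summand of $h^\nu$, although the statement mentions only the sum. We include this hypothesis and show that it cannot be omitted.

Section 2 treats convex functions, and Section 3 proves the theorem. Section 4, which the proof does not use, discusses the separable case.

**Terminology.** The indicator $\iota_C$ is $0$ on $C$ and $\infty$ elsewhere. We write $\mathbb B(z,\rho)$ for a closed Euclidean ball, $\operatorname{con}C$ for the convex hull, and, as in [8], $\operatorname{bdry}C=C\setminus\operatorname{int}C$. Smooth means continuously differentiable, and vector inequalities are componentwise.

The set $\operatorname{LimInn}C^\nu$ consists of the limits of sequences with $x^\nu\in C^\nu$ for all large $\nu$, and $\operatorname{LimOut}C^\nu$ consists of the corresponding limits along subsequences. If both equal $C$, we write $C^\nu\xrightarrow{s}C$. Graphical convergence $\xrightarrow{g}$ and epi-convergence $\xrightarrow{e}$ mean such convergence of graphs and epigraphs. The inclusions $\operatorname{LimOut}(\operatorname{epi}g^\nu)\subset\operatorname{epi}g$ and $\operatorname{epi}g\subset\operatorname{LimInn}(\operatorname{epi}g^\nu)$ are equivalent, respectively, to

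$$
\liminf g^\nu(p^\nu)\ge g(p)\quad\text{for every } p \text{ and every } p^\nu\to p, \tag{1.1}
$$

$$
\limsup g^\nu(p^\nu)\le g(p)\quad\text{for every } p \text{ and some } p^\nu\to p; \tag{1.2}
$$

see [7, Prop. 7.2]. Both pass to subsequences. A sequence as in (1.2) is a *recovery sequence*.

Subgradients $\partial f$ and normal cones $N_C$ are the general (limiting) ones of [7], and they are empty outside $\operatorname{dom}f$ and $C$. We use only the following basic facts.

* **(F1)** A proper, lsc, convex $g$ is the supremum of its affine minorants [6, Thm. 12.1]. One has $s\in\partial g(z)$ if and only if $g(p)\ge g(z)+\langle s,p-z\rangle$ for all $p$ [7, Prop. 8.12]. If $q$ is smooth and $z\in\operatorname{dom}g$ locally minimizes $g+q$, then $-\nabla q(z)\in\partial g(z)$ [7, Thm. 10.1].
* **(F2)** For lLc $f$, the mapping $\partial f$ is locally bounded, with closed graph and nonempty values, so $\operatorname{con}\partial f(x)$ is compact [7, Prop. 8.7, Thm. 9.13, Cor. 2.30]. For smooth $f$, $\partial f(x)=\{\nabla f(x)\}$ [7, Exer. 8.8].
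* **(F3)** For closed $C$, the mapping $N_C=\partial\iota_C$ has closed graph [7, Prop. 6.6, Exer. 8.14].
* **(F4)** Inner limits are closed [7, Prop. 4.4].

## 2 Limits of Affine Minorants

**2.1 Proposition** (convex functions). *Let $g,g^\nu:\mathbb R^d\to\overline{\mathbb R}$ be proper, lsc, and convex, with $g^\nu\xrightarrow{e}g$.*

*(a) One has $\partial g^\nu\xrightarrow{g}\partial g$.*

*(b) If $z^\nu\to z\in\operatorname{int}(\operatorname{dom}g)$, then $g^\nu(z^\nu)\to g(z)$ and every sequence $s^\nu\in\partial g^\nu(z^\nu)$ is bounded.*

**Proof.** Suppose that $\alpha\in\mathbb R$ and that, along a subsequence $N$, one has $z^\nu\to z$ and

$$
g^\nu\ge\alpha+\langle s^\nu,\,\cdot\,-z^\nu\rangle. \tag{2.1}
$$

For any $p$, evaluation along a recovery sequence $p^\nu\to p$ gives

$$
g(p)\ge\alpha+\limsup_{\nu\in N}\,\langle s^\nu,p^\nu-z^\nu\rangle. \tag{2.2}
$$

This has two consequences.

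* **(A)** Each cluster point $s$ of $\{s^\nu,\nu\in N\}$ satisfies $g\ge\alpha+\langle s,\cdot-z\rangle$.
* **(B)** If $z\in\operatorname{int}(\operatorname{dom}g)$, then $\{s^\nu,\nu\in N\}$ is bounded. Otherwise $\|s^\nu\|\to\infty$ and $s^\nu/\|s^\nu\|\to e$ along a further subsequence. For small $\tau>0$, the point $p=z+\tau e$ then lies in $\operatorname{dom}g$ but makes the right-hand side of (2.2) infinite.

*Values.* Let $z^\nu\to z\in\operatorname{int}(\operatorname{dom}g)$, and take a real $\alpha<\limsup g^\nu(z^\nu)$. By (F1), there are minorants (2.1) along a subsequence. Their slopes have a cluster point by (B), so $g(z)\ge\alpha$ by (A). Together with (1.1), this gives $g^\nu(z^\nu)\to g(z)$.

*Limits of subgradients.* Let $s^\nu\in\partial g^\nu(z^\nu)$ and $z^\nu\to z$ along $N$. For each real $\alpha<g(z)$, (1.1) shows that (2.1) holds for all large $\nu\in N$. Thus (B) completes the proof of (b). Letting $\alpha\uparrow g(z)$ in (A) shows that all cluster points of $s^\nu$ lie in $\partial g(z)$. Hence $\operatorname{LimOut}(\operatorname{gph}\partial g^\nu)\subset\operatorname{gph}\partial g$.

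*Approximation of subgradients.* Let $s\in\partial g(z)$, and let $p^\nu\to z$ be a recovery sequence. Set $q(p)=\frac12\|p-z\|^2-\langle s,p-z\rangle$, and let $z^\nu$ minimize the lsc function $g^\nu+q$ over $\mathbb B(z,1)$. If $z^\nu\to\bar z$ along a subsequence $N$, then

$$
g(z)+\tfrac12\|\bar z-z\|^2\le(g+q)(\bar z)\le\liminf_{\nu\in N}\,(g^\nu+q)(z^\nu)\le\limsup\,(g^\nu+q)(p^\nu)\le g(z).
$$

Thus $z^\nu\to z$. For large $\nu$, the minimum is finite and $z^\nu$ is interior to the ball, so $s+z-z^\nu\in\partial g^\nu(z^\nu)$ by (F1). Hence $(z,s)\in\operatorname{LimInn}(\operatorname{gph}\partial g^\nu)$. $\square$

## 3 Consistent Approximations

The optimality condition attached to $\varphi$ in [8] is $0\in S(x,y,z)$, where $y,z\in\mathbb R^m$ and

$$
S(x,y,z)=\{F(x)-z\}\times\big(\partial h(z)-y\big)\times\Big(\sum_{i=1}^m y_i\operatorname{con}\partial f_i(x)+N_X(x)\Big).
$$

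The mapping $S^\nu$ is built in the same way from $X^\nu$, $h^\nu$, and $F^\nu$.

**3.1 Definition** (consistency [8]). The pairs $(\varphi^\nu,S^\nu)$ are *weakly consistent* approximations of $(\varphi,S)$ if $\varphi^\nu\xrightarrow{e}\varphi$ and $\operatorname{LimOut}(\operatorname{gph}S^\nu)\subset\operatorname{gph}S$. They are *consistent* if, in addition, $\operatorname{gph}S\subset\operatorname{LimInn}(\operatorname{gph}S^\nu)$.

**3.2 Theorem** (Royset's sufficient conditions). *Let $h^\nu\xrightarrow{e}h$, and let $X^\nu,X$ be convex with $X^\nu\xrightarrow{s}X$. For each $i$, assume that whenever $x^\nu\in X^\nu\to x\in X$ and $a^\nu\in\partial f_i^\nu(x^\nu)$,*

$$
f_i^\nu(x^\nu)\to f_i(x),\qquad \{a^\nu\}\text{ is bounded, and its cluster points lie in }\operatorname{con}\partial f_i(x). \tag{3.1}
$$

*Then the approximations are weakly consistent under any one of the following conditions.*

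*(a) The function $h$ is real-valued.*

*(b) For all $\nu$, $X\subset X^\nu$ and $F^\nu=F$ on $X$. Moreover, $h^\nu\to h$ pointwise on $\operatorname{bdry}(\operatorname{dom}h)$.*

*(c) For all $\nu$, $X\subset X^\nu$, $F^\nu\le F$ on $X$, $h^\nu\le h$, and $h^\nu$ is nondecreasing.*

*(d) For all $\nu$, $X\subset X^\nu$. The function $h$ is continuous relative to $\operatorname{dom}h$, and each $x\in X$ with $F(x)\in\operatorname{bdry}(\operatorname{dom}h)$ is a limit of points $x'\in X$ with $F(x')\in\operatorname{int}(\operatorname{dom}h)$.*

*(e) For all $\nu$, $X\subset X^\nu$. With $z$, $F$, and $F^\nu$ split into matching blocks $z_k$, $F_k$, and $F_k^\nu$, one has*

$$
h(z)=\sum_{k=1}^r h_k(z_k),\qquad h^\nu(z)=\sum_{k=1}^r h^\nu_k(z_k)
$$

*for proper, lsc, convex functions $h_k^\nu\xrightarrow{e}h_k$. Whenever $h_k$ is not real-valued, $F_k^\nu=F_k$ on $X$ and $h_k^\nu\to h_k$ pointwise on $\operatorname{bdry}(\operatorname{dom}h_k)$.*

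*Furthermore:*

*(i) Convexity of the sets can be dropped when $X^\nu=X$.*

*(ii) Property (3.1) holds when $f_i^\nu=f_i$.*

*(iii) Property (3.1) holds when $f_i^\nu,f_i$ are convex and $f_i^\nu\xrightarrow{e}f_i$.*

*(iv) Under (c) with $X^\nu=X$, the first requirement in (3.1) can be weakened to $\liminf f_i^\nu(x^\nu)\ge f_i(x)$.*

*(v) When $X^\nu=X$ and $F^\nu=F$, each of (a)–(e) gives consistency.*

*(vi) For smooth $f_i^\nu,f_i$, property (3.1) says exactly that $f_i^\nu(x^\nu)\to f_i(x)$ and $\nabla f_i^\nu(x^\nu)\to\nabla f_i(x)$ whenever $x^\nu\in X^\nu\to x$.*

*(vii) When $F^\nu,F$ are smooth, each of (a)–(e) gives consistency.*

**Proof.** We begin with the claims about (3.1). Items (ii) and (vi) follow from (F2) and continuity of $f_i$. Item (iii) is Proposition 2.1 with $\operatorname{dom}g=\mathbb R^n$. In (iv), the missing upper bound is $f_i^\nu(x^\nu)\le f_i(x^\nu)\to f_i(x)$.

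Next, Proposition 2.1(a), applied to $h^\nu$ and $\iota_{X^\nu}$, gives

$$
\partial h^\nu\xrightarrow{g}\partial h\qquad\text{and}\qquad N_{X^\nu}\xrightarrow{g}N_X. \tag{3.2}
$$

If $X^\nu=X$, the second limit holds by (F3) instead. Convexity of the sets is not used again, so (i) is covered. If $x^\nu\in X^\nu\to x$ only along a subsequence, then $x\in X$ and (3.1) holds along that subsequence, because $X^\nu\xrightarrow{s}X$ and (F2) let us fill in the missing terms. Four inclusions remain.

*Outer limit of the epigraphs.* Let $x^\nu\to x$. Only the indices with $x^\nu\in X^\nu$ matter in (1.1), since $\varphi^\nu(x^\nu)=\infty$ for the others. If there are infinitely many, then $x\in X$ and $F^\nu(x^\nu)\to F(x)$ along them. Thus (1.1) for $h^\nu$ gives (1.1) for $\varphi^\nu$.

*Inner limit of the epigraphs.* Let $E=\operatorname{LimInn}(\operatorname{epi}\varphi^\nu)$. It suffices to show that $(x,\varphi(x))\in E$ for each $x\in\operatorname{dom}\varphi$. If $F(x)\in\operatorname{int}(\operatorname{dom}h)$, then any $x^\nu\in X^\nu\to x$ is a recovery sequence, by (3.1) and Proposition 2.1(b). This settles (a). It also settles (d), where every other pair $(x,\varphi(x))$ is a limit of these pairs and so belongs to the closed set $E$.

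In the other cases, $x^\nu=x\in X^\nu$ is a recovery sequence. Under (c),

$$
h^\nu(F^\nu(x))\le h^\nu(F(x))\le h(F(x)).
$$

Under (e), $h_k^\nu(F_k^\nu(x))\to h_k(F_k(x))$ for each $k$. This follows from Proposition 2.1(b) if $F_k(x)\in\operatorname{int}(\operatorname{dom}h_k)$, and from the hypothesis otherwise. Condition (b) is covered by (e) with $r=1$.

*Outer limit of the graphs.* By definition, $(u^\nu,v^\nu,w^\nu)\in S^\nu(x^\nu,y^\nu,z^\nu)$ if and only if

$$
u^\nu=F^\nu(x^\nu)-z^\nu,\qquad v^\nu=s^\nu-y^\nu,\qquad w^\nu=\sum_{i=1}^m y_i^\nu a_i^\nu+t^\nu \tag{3.3}
$$

for some $s^\nu\in\partial h^\nu(z^\nu)$, $a_i^\nu\in\operatorname{con}\partial f_i^\nu(x^\nu)$, and $t^\nu\in N_{X^\nu}(x^\nu)$. In particular, $x^\nu\in X^\nu$. Without superscripts, (3.3) describes $\operatorname{gph}S$.

Suppose that such points converge to $(x,y,z,u,v,w)$ along a subsequence. Let $D_i=\operatorname{con}\partial f_i(x)$ and $\varepsilon>0$. Eventually,

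$$
\partial f_i^\nu(x^\nu)\subset D_i+\mathbb B(0,\varepsilon),
$$

since subgradients chosen outside this set infinitely often would violate (3.1). The set is convex, so it also contains $a_i^\nu$. As $\varepsilon$ is arbitrary and $D_i$ is compact, we may pass to a further subsequence on which $a_i^\nu\to a_i\in D_i$ for all $i$. By (3.3), $s^\nu$ and $t^\nu$ then converge, and by (3.2) their limits lie in $\partial h(z)$ and $N_X(x)$. Since $F^\nu(x^\nu)\to F(x)$, the limit of (3.3) states that $(u,v,w)\in S(x,y,z)$. This proves weak consistency.

*Inner limit of the graphs.* For (v) and (vii), take a point of $\operatorname{gph}S$ with its vectors $s$, $a_i$, and $t$. By (3.2), there are

$$
(z^\nu,s^\nu)\in\operatorname{gph}\partial h^\nu\to(z,s)\qquad\text{and}\qquad(x^\nu,t^\nu)\in\operatorname{gph}N_{X^\nu}\to(x,t),
$$

and we take the second sequence constant when $X^\nu=X$. If $X^\nu=X$ and $f_i^\nu=f_i$, set $a_i^\nu=a_i$. If $f_i$ is smooth, take any $a_i^\nu\in\partial f_i^\nu(x^\nu)$; by (3.1), it converges to $\nabla f_i(x)=a_i$. With $y^\nu=y$, formula (3.3) defines points of $\operatorname{gph}S^\nu$ that converge to the given point. $\square$

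The argument uses slightly less than the theorem assumes.

**3.3 Corollary** (relaxed assumptions). *In Theorem 3.2, the inclusion $X\subset X^\nu$ can be omitted from (d), and smoothness of $F^\nu$ can be omitted from (vii).*

**Proof.** Neither assumption enters the corresponding step above. $\square$

## 4 Separable Functions

Condition (e) is stated in [8] without $h_k^\nu\xrightarrow{e}h_k$, but the proof there applies [7, Thm. 7.17] to the individual summands. Their epi-convergence does not follow from $h^\nu\xrightarrow{e}h$, because constants can be moved from one summand to another.

**4.1 Example** (a misplaced constant). Let $X^\nu=X=\mathbb R^n$ and $F^\nu=F\equiv0\in\mathbb R^2$, and define functions on $\mathbb R$ by

$$
h_1\equiv0,\qquad h_1^\nu\equiv1,\qquad h_2=\iota_{\{0\}},\qquad h_2^\nu(z_2)=|\nu z_2-1|-1.
$$

Every hypothesis of Theorem 3.2(e) holds except $h_k^\nu\xrightarrow{e}h_k$, and $\varphi^\nu$ does not epi-converge to $\varphi$.

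**Detail.** The functions $h^\nu(z)=|\nu z_2-1|$ are nonnegative and vanish when $z_2=1/\nu$. They tend to $\infty$ along any sequence whose limit has $z_2\ne0$. Hence $h^\nu\xrightarrow{e}h$. The function $h_1$ is real-valued, $\operatorname{bdry}(\operatorname{dom}h_2)=\{0\}$, and $h_2^\nu(0)=0=h_2(0)$. However, $\varphi^\nu\equiv1$ and $\varphi\equiv0$. $\square$

Making the hypothesis explicit loses no generality. Constant mappings $F^\nu=F$ on $X^\nu=X=\mathbb R^n$ meet every requirement that the theorem places on the sets and mappings. The next result therefore shows that, for given outer functions, there are two possibilities. Either (e) without blockwise epi-convergence admits a counterexample, or it reduces to our (e) by a shift that changes neither $\varphi^\nu$ nor $S^\nu$.

**4.2 Proposition** (normalization). *Let $h^\nu\xrightarrow{e}h$, where $h^\nu(z)=\sum_k h_k^\nu(z_k)$ and $h(z)=\sum_k h_k(z_k)$ have proper, lsc, convex summands. Suppose that $\varphi^\nu\xrightarrow{e}\varphi$ for $X^\nu=X=\mathbb R^n$ and every constant mapping $F^\nu=F$. Then one can add constants with zero sum to $h_1^\nu,\dots,h_r^\nu$ so that, for each $k$, $h_k^\nu\xrightarrow{e}h_k$ and $h_k^\nu\to h_k$ pointwise on $\operatorname{dom}h_k$.*

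**Proof.** The hypothesis on constant mappings says that $h^\nu\to h$ pointwise. Fix $p\in\operatorname{dom}h$, and let $p[z_k]$ be $p$ with its $k$th block replaced by $z_k$. For large $\nu$, $h^\nu(p)$ is finite, and we set $g_k^\nu=h_k^\nu-h_k^\nu(p_k)+h_k(p_k)$. Then

$$
g_k^\nu(z_k)=h^\nu(p[z_k])-h^\nu(p)+h_k(p_k),\qquad h_k(z_k)=h(p[z_k])-h(p)+h_k(p_k).
$$

Thus $g_k^\nu$ inherits both (1.1) and pointwise convergence from $h^\nu$, and so $g_k^\nu\xrightarrow{e}h_k$. The added constants sum to $h(p)-h^\nu(p)$, which tends to zero. Subtracting this number from $g_1^\nu$ makes their sum zero and preserves all the limits. $\square$
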